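# Sharp evaluation counts for common fixed points of nonexpansive mappings and the cost of composite operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two nonexpansive mappings $S_1,S_2$ of an infinite-dimensional real Hilbert space have a common fixed point within distance $R$ of a starting point. We show that finding $x$ with $\|x-S_ix\|\le\varepsilon_i$ for $i=1,2$ takes, in the worst case,
$$(1+o(1))\,\frac{R^2}{\varepsilon_i(\varepsilon_1+\varepsilon_2)}$$
evaluations of $S_i$ as $\max\{\varepsilon_1,\varepsilon_2\}/R\to0$, uniformly in the ratio of the tolerances. One deterministic algorithm attains both counts, and no randomized algorithm asymptotically improves any nonnegative combination of them. For any fixed number $m\ge2$ of nonexpansive mappings, we also find the sharp leading constant for weighted sums of squared residuals. Finally, let $T_1$ be nonexpansive and $T_2$ firmly nonexpansive. For equal small tolerances, the best method that uses them only through $T_1\circ T_2$, as an algorithm of Sow does, needs asymptotically four times as many evaluations as the best unrestricted method.

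**Keywords:** Common fixed point, Composite operators, Halpern iteration, Oracle complexity, Sharp constant

## Introduction

Let $H$ be a real Hilbert space. A mapping $S:H\to H$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$. A mapping $T$ is *firmly nonexpansive* if $2T-I$ is nonexpansive. Given nonexpansive $S_1,\dots,S_m$, we consider the problem
$$\text{find } x\in Fix(S_1)\cap\dots\cap Fix(S_m). \tag{1}$$
We assume that a solution lies within distance $R$ of a given point $x_0$, and we judge an approximate solution by its residuals $\|x-S_ix\|$. Two standard problems lead to constraints of this kind [1].

### Monotone inclusions

The zeros of a maximal monotone operator $B$ are the fixed points of its resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, where $\lambda>0$. These resolvents are exactly the firmly nonexpansive mappings of $H$. Also, $A:H\to H$ is $\alpha$-inverse strongly monotone exactly when $I-2\alpha A$ is nonexpansive.

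### Convex minimization

The minimizers of a proper, lower semicontinuous, convex function $g$ are the fixed points of its proximal mapping $J^g_\lambda$, which is firmly nonexpansive.

Sow [2] treated both problems together with two fixed point constraints on a closed convex set $K$, using the scheme
$$\begin{cases}u_n=J^g_{\lambda_n}x_n,\\ v_n=\theta_nu_n+(1-\theta_n)\,T_1\circ T_2\,u_n,\\ x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)J^B_{\lambda_n}(v_n-\lambda_nAv_n)\big).\end{cases} \tag{2}$$
Here $f$ is Lipschitz, $M$ is Lipschitz and strongly monotone, and $T_2$ is firmly nonexpansive. Under conditions on the parameters, (2) converges strongly to a common solution if one exists and $T_1$ is nonexpansive [2, Theorem 3]. The same holds for quasi-nonexpansive $T_1$ under a demiclosedness assumption [2, Theorem 2]. The key observation is that $Fix(T_1\circ T_2)=Fix(T_1)\cap Fix(T_2)$ when the intersection is nonempty, even if the mappings do not commute. No rate is given.

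For one mapping, the best possible rate is known. Halpern's iteration [3] has residual $O(1/N)$ after $N$ evaluations [4], and the bound $2R/(N+1)$ was obtained by Lieder [5] and Kim [6]. Diakonikolas [7] proved lower bounds, and Park and Ryu [8] showed that no deterministic method improves on $2R/(N+1)$. Jang and Ryu [9] extended this to methods that use derivatives.

For two mappings, Leuştean and Pinto [10] proved that $O(\varepsilon^{-2})$ steps of an alternating Halpern–Mann iteration bring both residuals below $\varepsilon$. The lower bound inherited from one mapping has order only $\varepsilon^{-1}$. For Douglas–Rachford projection oracles, different modes of access are compared in [11]. We know of no published answer to the following questions for general nonexpansive mappings.

**Q1** How many evaluations of each mapping does (1) require, including the leading constant?

**Q2** Does working with $T_1\circ T_2$ cost additional evaluations?

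Theorem 1 answers Q1 for two mappings with arbitrary small tolerances. Theorem 2 answers it for any fixed $m\ge2$ when the error is a weighted sum of squared residuals. For example, the best worst-case mean squared residual after $N$ single evaluations is asymptotic to $R^2/N$, whatever the value of $m\ge 2$.

Theorem 3 answers Q2. For nonexpansive $T_1$, firmly nonexpansive $T_2$ and a common tolerance $\varepsilon$ with $\varepsilon/R\to0$, the optimal counts are asymptotically as follows.

| Access | Evaluations of $T_1$ | Evaluations of $T_2$ |
|---|---|---|
| through $T_1\circ T_2$ | $R^2/\varepsilon^2$ | $R^2/\varepsilon^2$ |
| unrestricted | $R^2/(3\varepsilon^2)$ | $R^2/(6\varepsilon^2)$ |

Our upper bounds hold in every Hilbert space. The lower bounds assume infinite dimension.

The lower bounds start from a shift, as in [8], and hide it by the random rotation technique of [12, 13]. The additional ingredient is to feed the end of the shift into coordinates on which the mappings disagree. The algorithm applies Halpern's iteration to an auxiliary mapping, which uses reflection in the diagonal of a product space [14, 15]. Its design was suggested by the passive networks of wave digital filtering [16], and one estimate adapts the averaging argument of Baillon's ergodic theorem [17].

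## Preliminaries

**Definition 1** An *instance* is a family of nonexpansive mappings $S_1,\dots,S_m:H\to H$ with a common fixed point $p$ such that $\|p-x_0\|\le R$.

An *algorithm* is a measurable, possibly randomized, rule. Based on the previous answers, it either requests some $S_i$ at some point or stops with an output $x\in H$. Given prices $c_i\ge0$, not all zero, it has *budget* $N$ if $\sum_ic_iN_i\le N$ in every run, where $N_i$ counts the evaluations of $S_i$. We write $\bar c=\max_ic_i$.

A property of the output *can be forced* if, for each $\pi<1$, there is a random instance on which the output of every algorithm under consideration has that property with probability at least $\pi$.

Thus, if failure can be forced, no algorithm succeeds on all instances with a probability bounded away from zero.

The first lemma follows from the known potential function for Halpern's iteration [5, 7, 8]. We include the proof because we need its last estimate.

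**Lemma 1** *Let $W$ be a nonexpansive mapping of a Hilbert space, let $Wp=p$ and $\|z_0-p\|\le D$, and put*
$$z_{k+1}=\frac{z_0+(k+1)Wz_k}{k+2}. \tag{3}$$
*Then, for all $k\ge0$,*
$$\|z_k-p\|\le D,\qquad \|z_k-Wz_k\|\le\frac{2D}{k+1},\qquad \|z_k-p\|^2-\|Wz_k-p\|^2\le\frac{D^2}{k+1}.$$

*Proof* The first bound follows by induction. Put $d_k=z_k-Wz_k$. Nonexpansiveness gives
$$\|d_{k+1}-d_k\|^2\le2\langle d_{k+1}-d_k,z_{k+1}-z_k\rangle,$$
and (3) gives
$$z_{k+1}-z_k=-\frac{z_{k+1}-z_0}{k+1}-d_k=-\frac{z_k-z_0+(k+1)d_k}{k+2}.$$
Pair the first expression with $d_{k+1}$ and the second with $d_k$. It follows that
$$k(k+1)\|d_k\|^2+2(k+1)\langle d_k,z_k-z_0\rangle$$
is nonincreasing in $k$. It vanishes at $k=0$, so
$$0\le\|z_k-p\|^2-\|Wz_k-p\|^2=2\langle d_k,z_k-p\rangle-\|d_k\|^2\le2D\|d_k\|-(k+1)\|d_k\|^2.$$
Both remaining bounds follow. □

In the lower bounds we take $x_0=0$ and write $H=H_0\oplus E$, where $E$ is $\mathbb R$ or $\mathbb R^2$. Let $P$ be the projection onto the closed ball of radius $R$ about $0$ in $H_0$. Let $v_1,\dots,v_n$ be a uniformly random orthonormal family in a fixed $d$-dimensional subspace of $H_0$, with $d>n$, and put
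$$\xi_j(u)=\langle Pu,v_j\rangle .$$
Given a threshold $\zeta>0$, we say that $(u,t)\in H_0\oplus E$ has *level* $\ell$ if $|\xi_j(u)|\le\zeta$ for all $j>\ell$. The next lemma is a version of the argument in [12, 13].

**Lemma 2** *Let $N'<n$ be a nonnegative integer. Let $O_i$ be oracles that depend measurably on $v_1,\dots,v_n$ and have integer prices $k_i\ge1$. Suppose that, whenever $\ell+k_i\le N'$, the oracle $O_i$ agrees at all points of level $\ell$ with an oracle $O_i^\ell$ that depends only on $v_1,\dots,v_{\ell+k_i}$. Then the output of any algorithm with budget $N'$ has level $N'$ with probability at least*
$$1-\frac{n^2R^2}{\zeta^2(d-n)}.$$

*Proof* Fix the internal randomness of the algorithm. Run it with $O_i^\ell$ in place of $O_i$, where $\ell$ is the amount already paid, and halt it if it tries to exceed the budget.

For each $\ell\le N'$, at most one point is submitted, as a query or as the output, while the amount paid equals $\ell$. Let $U_\ell$ be its $H_0$-component, or $0$ if there is no such point. Then $U_\ell$ is a function of $v_1,\dots,v_\ell$. Given these vectors, each $v_j$ with $j>\ell$ is uniform on the unit sphere of a space of dimension $d-\ell$. By Chebyshev's inequality, $|\xi_j(U_\ell)|>\zeta$ has probability at most $R^2/(\zeta^2(d-n))$.

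There are at most $n^2$ pairs $(\ell,j)$. If none of these events occurs, induction shows that the modified run is the true run, and its output has level $N'$. □

## Main results

We first construct the algorithm, then the hard instances, and then compare the two.

Fix $0<\omega\le1$. Given a nonexpansive $S$ and an integer $n\ge1$, put $\beta=2\omega/n$. The *block* $(S,n)$ takes an input $(u_0,s)\in H^2$ and computes
$$u_j=\frac{Su_{j-1}+\beta s}{1+\beta}\quad(1\le j\le n),\qquad \bar u=\frac1n\sum_{j=1}^nu_j,\qquad s'=2\bar u-s,\qquad r=\beta(s-\bar u). \tag{4}$$
Its output is $(u_n,s')$. The vector $r$ will approximate a residual of $S$.

**Lemma 3** *Put $\sigma=\|u_0-\bar u\|$.*

*(a) If $\Delta$ denotes the difference between two runs of the block, then*
$$\|\Delta u_n\|^2+\omega\|\Delta s'\|^2+n\|\Delta r\|^2\le\|\Delta u_0\|^2+\omega\|\Delta s\|^2.$$

*(b) We have $\|u_n-\bar u\|\le\sigma$ and $\|\bar u-S\bar u-r\|\le\sigma$.*

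*(c) Let $x$ be the $n$th iterate of (3), started at $\bar u$, for the mapping $Wy=(nSy+\bar u+nr)/(n+1)$. Then*
$$\|x-\bar u\|\le6\sigma,\qquad\|x-Sx-r\|\le12\sigma/n.$$

*Proof* **Step 1:** Since $Su_{j-1}=u_j+\beta(u_j-s)$, nonexpansiveness gives
$$\|\Delta u_{j-1}\|^2\ge\|\Delta u_j\|^2+2\beta\langle\Delta u_j,\Delta u_j-\Delta s\rangle+\beta^2\|\Delta u_j-\Delta s\|^2.$$
The last two terms are convex in $\Delta u_j$. Summing and applying Jensen's inequality, we get
$$\|\Delta u_0\|^2\ge\|\Delta u_n\|^2+4\omega\langle\Delta\bar u,\Delta\bar u-\Delta s\rangle+n\|\Delta r\|^2.$$
The middle term equals $\omega(\|\Delta s'\|^2-\|\Delta s\|^2)$, which proves (a).

**Step 2:** For any $y\in H$,
$$Su_{j-1}-Sy=(1+\beta)(u_j-\bar u)+(\bar u-r-Sy).$$
Put $V=\sum_{j=1}^n\|u_j-\bar u\|^2$. The vectors $u_j-\bar u$ sum to zero, so
$$V+n\|\bar u-r-Sy\|^2\le\sum_{j=0}^{n-1}\|u_j-y\|^2=V+n\|\bar u-y\|^2+\|u_0-y\|^2-\|u_n-y\|^2.$$
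Therefore
$$n\|\bar u-r-Sy\|^2+\|u_n-y\|^2\le n\|\bar u-y\|^2+\|u_0-y\|^2. \tag{5}$$
Taking $y=\bar u$ proves (b).

**Step 3:** Let $y$ be the fixed point of the contraction $W$. Then $\bar u-r-Sy=(1+1/n)(\bar u-y)$, and (5) gives
$$2\|\bar u-y\|^2\le\|u_0-y\|^2\le(\sigma+\|\bar u-y\|)^2.$$
Hence $\|\bar u-y\|\le3\sigma$. By Lemma 1, $\|x-\bar u\|\le6\sigma$ and $(n+1)\|x-Wx\|\le6\sigma$. The identity
$$n(x-Sx-r)=(n+1)(x-Wx)-(x-\bar u)$$
now proves (c). □

Let $q,n_1,\dots,n_m$ be positive integers. Number the blocks
$$(I,1),\ (S_1,n_1),\ (I,1),\ (S_2,n_2),\ \dots,\ (I,1),\ (S_m,n_m)$$
by $l=1,\dots,2m$. Equip $H^{2m+1}$ with the Hilbert norm given by
$$\|(h_0,s_1,\dots,s_{2m})\|^2=\|h_0\|^2+\omega\sum_l\|s_l\|^2.$$
For $Z=(h_0,s_1,\dots,s_{2m})$, let $(h_l,s_l')$ be the output of block $l$ on the input $(h_{l-1},s_l)$, and define
$$z=\frac1{2m}\sum_ls_l',\qquad \Phi Z=(h_{2m},\,2z-s_1',\dots,2z-s_{2m}').$$

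**Algorithm 1**

1. Perform $q-1$ steps of (3) for $\Phi$, starting at $(x_0,\dots,x_0)$, and call the result $Z$.
2. Compute $\Phi Z$.
3. Apply Lemma 3(c) to the block $(S_1,n_1)$ of this last computation, and output the resulting point $x$.

The algorithm evaluates $S_i$ at most $(q+1)n_i$ times, in an order fixed in advance, and it stores $O(m)$ vectors.

**Lemma 4** *Put $D^2=(1+2m\omega)R^2$ and $\rho=D/(q\sqrt\omega)$. On every instance there are vectors $r_1,\dots,r_m$ such that*
$$\sum_in_ir_i=0,\qquad q\sum_in_i\|r_i\|^2\le D^2, \tag{6}$$
*and the output of Algorithm 1 satisfies*
$$\|x-S_1x-r_1\|\le\frac{40m\rho}{n_1},\qquad\|x-S_ix-r_i\|\le40m\rho\quad(i\ge2). \tag{7}$$

*Proof* Superscripts $(l)$ will mark the quantities (4) of block $l$ in the computation of $\Phi Z$.

**Step 1:** The reflection $(s_l')\mapsto(2z-s_l')$ is a linear isometry. By Lemma 3(a), $\Phi$ is therefore nonexpansive. It fixes $\mathbf p=(p,\dots,p)$, and at this point every block has $r=0$. The starting point is within $D$ of $\mathbf p$. Lemmas 3(a) and 1 give
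$$\sum_in_i\|r^{(2i)}\|^2\le\|Z-\mathbf p\|^2-\|\Phi Z-\mathbf p\|^2\le D^2/q. \tag{8}$$

**Step 2:** The components of $Z-\Phi Z$ are $h_0-h_{2m}$ and the vectors $2(\bar u^{(l)}-z)$. By Lemma 1,
$$\|h_0-h_{2m}\|\le2\rho,\qquad\|\bar u^{(l)}-z\|\le\rho .$$
For odd $l$ we have $\bar u^{(l)}=h_l$ and $r^{(l)}=h_l-h_{l-1}$. Hence every even block has $\sigma\le2\rho$. Lemma 3(b) then gives $\|h_{2i}-z\|\le3\rho$ for $i\ge1$. It follows that $\|h_0-z\|\le5\rho$ and that $\|r^{(l)}\|\le6\rho$ for odd $l$.

By (4), the length of block $l$ times $r^{(l)}$ equals $2\omega(\bar u^{(l)}-s_l')$. The sum of these vectors over all blocks is $2\omega\sum_l(\bar u^{(l)}-z)$, which has norm at most $4m\rho$. Removing the odd blocks, we obtain
$$\Big\|\sum_in_ir^{(2i)}\Big\|\le10m\rho. \tag{9}$$

**Step 3:** Lemma 3(c) gives $\|x-S_1x-r^{(2)}\|\le24\rho/n_1$. Together with Step 2, it also gives $\|x-\bar u^{(2i)}\|\le14\rho$ for every $i$. Since $I-S_i$ is 2-Lipschitz, Lemma 3(b) yields $\|x-S_ix-r^{(2i)}\|\le30\rho$. Put
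$$r_i=r^{(2i)}-\frac{\sum_jn_jr^{(2j)}}{\sum_jn_j}.$$
Subtracting the weighted mean does not increase the sum in (8), so (6) holds. The bounds (7) follow from (9). □

The next lemma reduces our lower bounds to calculations on a line or in a plane.

**Lemma 5** *Let $\dim H=\infty$, let $0<\tau<R/\sqrt{N+\bar c}$, and put $a_i=\tau\sqrt{c_i}$. Let $L_i:\mathbb R\oplus E\to E$ be linear mappings of norm at most $1$. Against budget $N$, the output $x=(u,t)$ can be forced to satisfy*
$$\|x-S_ix\|\ge\|t-L_i(a_i,t)\|\qquad(1\le i\le m).$$
*When $c_i=0$, the mapping used is always $S_i(u,t)=(u,L_i(0,t))$.*

*Proof* The mappings with $c_i=0$ are nonexpansive and fix $H_0$. They are not random, so we may regard their evaluations as internal to the algorithm.

For a large integer $Q$, put
$$k_i=\lfloor Qc_i\rfloor,\qquad N'=\lfloor QN\rfloor,\qquad n=N'+\max_ik_i.$$
An algorithm with budget $N$ for the prices $c_i$ has budget $N'$ for the prices $k_i$. As $Q\to\infty$, we have $k_i/n\to c_i/(N+\bar c)$. We can therefore fix $Q$ and $a>0$ such that $na^2<R^2$, and such that $k_i\ge1$ and $a_i^2\le k_ia^2$ whenever $c_i>0$.

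Put $p_j=a+(n+1-j)\zeta$ for all integers $j\le n$. Take $\zeta$ so small that $p=\sum_{j=1}^np_jv_j$ has norm at most $R$. For $j\le0$, let $\xi_j$ be the constant $p_j$. For $c_i>0$, define
$$\psi_i(u)=\frac{a_i}{k_ia}\sum_{j=n-k_i+1}^n\min\{a,\,p_j-\xi_j(u)\},$$
$$S_i(u,t)=\Big(\sum_{j=1}^n\big(\xi_{j-k_i}(u)-k_i\zeta\big)_+v_j,\ \ L_i(\psi_i(u),t)\Big).$$
The first component is a 1-Lipschitz function of $(\xi_1,\dots,\xi_{n-k_i})$, and $\psi_i$ is a 1-Lipschitz function of the other $k_i$ coordinates. Hence $S_i$ is nonexpansive. It fixes $(p,0)$, because $p_{j-k_i}-k_i\zeta=p_j$ and $\psi_i(p)=0$.

At a point of level $\ell\le N'$, we have $\psi_i=a_i$, and the terms with $j>\ell+k_i$ in the first component vanish. The remaining terms involve only $v_1,\dots,v_{\ell+k_i}$. Thus Lemma 2 applies, and for large $d$ the output has level $N'$ with probability as close to $1$ as we wish. The $E$-component of $x-S_ix$ is then $t-L_i(a_i,t)$. □

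We will twice use the following choice, with $E=\mathbb R$. Let $y\in\mathbb R$ be such that all the numbers $b_i=\sqrt{a_i^2+y^2}$ are positive. Put $e_1=b_1-y$ and $e_j=b_j+y$ for $j\ge2$. The linear forms
$$L_1(s,t)=\frac{a_1s+yt}{b_1},\qquad L_j(s,t)=-\frac{a_js+yt}{b_j}$$
have norm $1$, and
$$t-L_1(a_1,t)=-e_1+\frac{e_1}{b_1}(t-y),\qquad t-L_j(a_j,t)=e_j+\frac{e_j}{b_j}(t-y). \tag{10}$$
If $j\ge2$, $c_j=0$ and $y>0$, then $S_j$ is the reflection in the hyperplane $H_0$.

**Theorem 1** *Let $m=2$ and $0<\varepsilon_1,\varepsilon_2\le R$. Put*
$$N_i^*=\frac{R^2}{\varepsilon_i(\varepsilon_1+\varepsilon_2)},\qquad h=\Big(\frac{\max\{\varepsilon_1,\varepsilon_2\}}R\Big)^{2/5}.$$

*(i) With suitable parameters, Algorithm 1 returns on every instance a point with $\|x-S_ix\|\le\varepsilon_i$ for $i=1,2$. It evaluates each $S_i$ at most $(1+Ch)N_i^*$ times, where $C$ is an absolute constant.*

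*(ii) Let $\dim H=\infty$. For any prices $c_1,c_2$ and any budget*
$$N<c_1N_1^*+c_2N_2^*-\bar c,$$
*the output can be forced to violate at least one of the two tolerances. If $c_2=0$, then $S_2$ can be taken to be the reflection in a fixed hyperplane.*

In particular, the optimal total number of evaluations is asymptotic to $N_1^*+N_2^*=R^2/(\varepsilon_1\varepsilon_2)$ as $h\to0$.

*Proof* (i) We may assume $\varepsilon_1\le\varepsilon_2$, so that $N_1^*\ge N_2^*\ge h^{-5}/2$. First take
$$\omega=h,\qquad q=\lceil h^{-4}\rceil,\qquad n_i=\lceil N_i^*/q\rceil.$$
Then $q\le4hN_2^*$, and hence
$$N_i^*\le qn_i\le(1+4h)N_i^*,\qquad n_1\ge\frac{\varepsilon_2}{4h\varepsilon_1}.$$
Also $D^2=(1+4h)R^2$ and $\rho\le\sqrt5\,h\varepsilon_2$. By (6),
$$\|r_1\|^2\le\frac{D^2\,n_2}{q\,n_1(n_1+n_2)}\le(1+4h)^2\frac{R^2N_2^*}{N_1^*(N_1^*+N_2^*)}=(1+4h)^2\varepsilon_1^2.$$
In the same way, $\|r_2\|\le(1+4h)\varepsilon_2$. Now (7) gives $\|x-S_ix\|\le(1+C_0h)\varepsilon_i$ with an absolute constant $C_0$. The number of evaluations of $S_i$ is at most
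$$(q+1)n_i\le(1+h)(1+4h)N_i^*.$$
Apply this construction to the tolerances $\varepsilon_i/(1+C_0h)$. This decreases $h$ and multiplies $N_i^*$ by $(1+C_0h)^2$, which proves (i).

(ii) Put $C^*=c_1N_1^*+c_2N_2^*$ and choose $\gamma>1$ with $\gamma^2(N+\bar c)<C^*$. Then $\tau=\gamma R/\sqrt{C^*}$ is admissible in Lemma 5. With $e_i=\gamma\varepsilon_i$, the definition of $C^*$ gives
$$\frac{a_1^2}{e_1}+\frac{a_2^2}{e_2}=e_1+e_2.$$
We may therefore define
$$y=\frac12\Big(\frac{a_1^2}{e_1}-e_1\Big)=\frac12\Big(e_2-\frac{a_2^2}{e_2}\Big).$$
Then $b_i=\frac12(e_i+a_i^2/e_i)>0$, $e_1=b_1-y$ and $e_2=b_2+y$, so (10) applies.

If $t\le y$, the first expression in (10) is at most $-e_1$. If $t\ge y$, the second is at least $e_2$. Since $e_i>\varepsilon_i$, Lemma 5 gives the claim. Finally, if $c_2=0$, then $y=e_2/2>0$, so $S_2$ is the reflection in $H_0$. □

We next allow any number of mappings.

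**Theorem 2** *Fix $m\ge2$, weights $w_i>0$ and prices $c_i\ge0$, not all zero. Number the mappings so that $w_1\sqrt{c_1}=\max_iw_i\sqrt{c_i}$, and put*
$$\kappa=\min_{y\ge0}\Big[w_1\big(\sqrt{c_1+y^2}-y\big)^2+\sum_{j\ge2}w_j\big(\sqrt{c_j+y^2}+y\big)^2\Big]. \tag{11}$$

*(i) For large $N$, Algorithm 1 with suitable parameters has budget $N$ and satisfies, on every instance,*
$$\sum_iw_i\|x-S_ix\|^2\le\big(1+O(N^{-1/5})\big)\frac{\kappa R^2}N.$$
*The implied constant depends only on $m$, the weights and the prices.*

*(ii) If $\dim H=\infty$ and $0<\kappa'<\kappa$, then against any budget $N$ one can force*
$$\sum_iw_i\|x-S_ix\|^2\ge\frac{\kappa'R^2}{N+\bar c}.$$

For unit prices and $\sum_iw_i=1$, formula (11) gives $\kappa=1$ if $w_1\le\frac12$, and $\kappa=2\sqrt{w_1(1-w_1)}$ otherwise.

*Proof* The function in (11) is positive, continuous and tends to infinity. Let $y$ be a minimizer. In each of two cases we prove (ii) and find numbers $\nu_i>0$ such that
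$$\sum_ic_i\nu_i=\kappa,\qquad\text{and}\qquad\sum_iw_i\|d_i\|^2\le\sum_i\nu_i\|d_i\|^2\ \text{ whenever }\sum_i\nu_id_i=0. \tag{12}$$

**Case 1.** Suppose that $y=0$. Then $\kappa=\sum_iw_ic_i$, and (12) holds with $\nu_i=w_i$.

The right derivative at $0$ is nonnegative, so $w_1\sqrt{c_1}\le\sum_{j\ge2}w_j\sqrt{c_j}$. Hence the numbers $w_i\sqrt{c_i}$ are the side lengths of a closed, possibly degenerate, plane polygon. That is, there are unit vectors $o_i\in E=\mathbb R^2$ with $\sum_iw_i\sqrt{c_i}\,o_i=0$. For $L_i(s,t)=so_i$ we obtain
$$\sum_iw_i\|t-L_i(a_i,t)\|^2=\|t\|^2\sum_iw_i+\tau^2\kappa\ge\tau^2\kappa.$$
Lemma 5, with $\tau$ close to $R/\sqrt{N+\bar c}$, proves (ii).

**Case 2.** Suppose that $y>0$. Put
$$b_i=\sqrt{c_i+y^2},\qquad e_1=b_1-y,\qquad e_j=b_j+y\ \ (j\ge2),\qquad\nu_i=\frac{w_ie_i}{b_i}.$$
All these numbers are positive, since $c_1>0$. The vanishing of the derivative in (11) reads
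$$\nu_1e_1=\sum_{j\ge2}\nu_je_j. \tag{13}$$
We also have
$$c_1=e_1^2+2ye_1,\quad c_j=e_j^2-2ye_j,\quad w_1=\nu_1\Big(1+\frac y{e_1}\Big),\quad w_j=\nu_j\Big(1-\frac y{e_j}\Big).$$
With (13), these give $\sum_ic_i\nu_i=\sum_i\nu_ie_i^2=\sum_iw_ie_i^2=\kappa$.

If $\sum_i\nu_id_i=0$, then the Cauchy–Schwarz inequality and (13) give
$$\frac{\nu_1}{e_1}\|d_1\|^2\le\sum_{j\ge2}\frac{\nu_j}{e_j}\|d_j\|^2.$$
Together with the formulas for the $w_i$, this proves (12).

For (ii), use (10) with $\tau y$, $\tau b_i$ and $\tau e_i$ in place of $y$, $b_i$ and $e_i$. The weighted sum of the squares of these expressions is a convex quadratic in $t-\tau y$. Its constant term is $\tau^2\kappa$, and its linear term vanishes by (13). Lemma 5 again proves (ii).

It remains to deduce (i) from (12). Put $N_i=N\nu_i/\kappa$ and take
$$\omega=N^{-1/5},\qquad q=\lceil N^{4/5}\rceil,\qquad n_i=\lfloor N_i/(q+1)\rfloor.$$
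The total price is at most $\sum_ic_iN_i=N$, and $1-O(N^{-1/5})\le qn_i/N_i\le1$. By (6), the vectors $d_i=(qn_i/N_i)r_i$ satisfy $\sum_i\nu_id_i=0$ and $\sum_iN_i\|d_i\|^2\le D^2$. Hence (12) gives
$$\sum_iw_i\|r_i\|^2\le\big(1+O(N^{-1/5})\big)\frac{\kappa R^2}N.$$
The errors in (7) are $O(RN^{-7/10})$, and (i) follows. □

We now turn to Q2. A *composite call* at $z$ returns both $T_2z$ and $T_1T_2z$, so it uses one evaluation of each mapping. Each iteration of (2) makes one such call.

**Theorem 3** *Consider pairs in which $T_1:H\to H$ is nonexpansive, $T_2:H\to H$ is firmly nonexpansive, and a common fixed point lies within distance $R$ of $x_0$. Let $N\ge1$.*

*(i) A deterministic algorithm with $N$ composite calls returns, for every such pair, a point with*
$$\|x-T_1x\|\le\frac R{\sqrt N}+\frac{2R}N,\qquad\|x-T_2x\|\le\frac R{\sqrt N}.$$

*(ii) If $\dim H=\infty$, then against $N$ composite calls one can force*
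$$\|x-T_1x\|>\frac R{\sqrt{N+1}+1}.$$
*This holds with $T_2$ the projection onto a fixed hyperplane, and without any requirement on $\|x-T_2x\|$.*

*Proof* (i) Let $z=z_{N-1}$ be given by (3) for $W=T_1\circ T_2$ and $z_0=x_0$. Put $x=T_2z$. For a common fixed point $p$ within distance $R$ of $x_0$, firm nonexpansiveness and Lemma 1 give
$$\|z-x\|^2\le\|z-p\|^2-\|x-p\|^2\le\|z-p\|^2-\|Wz-p\|^2\le R^2/N.$$
The claim follows from $\|x-T_2x\|\le\|z-x\|$ and $\|x-T_1x\|\le\|x-z\|+\|z-Wz\|$.

(ii) Let $E=\mathbb R$, $T_2(u,t)=(u,0)$ and $n=N+1$. We use $n+1$ random vectors $v_j$. The mapping $T_1$ will be a shift that ends in a small rotation.

**Step 1:** Define $\varphi\in(0,\pi/2)$ by $\tan\varphi=n^{-1/4}$. Then
$$\frac{R\cos(\varphi/2)}{\sqrt{n+\sqrt n}}>\frac{R\cos\varphi}{\sqrt{n+\sqrt n}}=\frac R{\sqrt n+1}.$$
Choose $a<R/\sqrt{n+\sqrt n}$ with $a\cos(\varphi/2)>R/(\sqrt n+1)$. Put $b=n^{1/4}a$ and $h=\sqrt{a^2+b^2}$, so that $h\sin\varphi=a$ and $h\cos\varphi=b$. Choose $a'>a$ with $na'^2+b^2<R^2$.

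Put $b'=b-\zeta$ and $p_j=a'+(n+1-j)\zeta$, and let $\xi_0$ be the constant $p_0$. Take $\zeta<\min\{b,R/2\}$ so small that
$$a'^2+b'^2\ge h^2,\qquad a\cos(\varphi/2)-6\zeta>\frac R{\sqrt n+1},$$
and that $p=\sum_{j=1}^np_jv_j+bv_{n+1}$ has norm at most $R$. Define
$$\psi(u)=\frac h{a'^2+b'^2}\Big(a'\min\{a',p_n-\xi_n(u)\}+b'\min\{b',b-\xi_{n+1}(u)\}\Big),$$
$$G(u)=\sum_{j=1}^n\big(\xi_{j-1}(u)-\zeta\big)_+v_j,$$
$$T_1(u,t)=\Big(G(u)+\big(b-\psi(u)\cos\varphi+t\sin\varphi\big)v_{n+1},\ \ \psi(u)\sin\varphi+t\cos\varphi\Big).$$
The mapping $G$ is 1-Lipschitz in $(\xi_1,\dots,\xi_{n-1})$, and $\psi$ is 1-Lipschitz in $(\xi_n,\xi_{n+1})$. The components of $T_1$ along $v_{n+1}$ and $E$ depend isometrically on $(\psi,t)$. Hence $T_1$ is nonexpansive. Since $\psi(p)=0$, both $T_1$ and $T_2$ fix $(p,0)$.

**Step 2:** At a point of level $\ell\le N$ we have $\psi=h$, so $T_1T_2(u,t)=(G(u),a)$. Only the first $\ell+1$ terms of $G(u)$ can be nonzero. By Lemma 2, the output $x=(u,t)$ can be forced to have level $N$.

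If $\|u\|\ge6R$, then $|\langle u,v_{n+1}\rangle|\le\|u\|/2$. The part of $u$ orthogonal to $v_{n+1}$ thus has norm at least $3R$. Since $\|G(u)\|\le\sqrt2R$, we get $\|x-T_1x\|>R$.

If $\|u\|<6R$, then $|\langle u,v_{n+1}\rangle|\le6\zeta$. The components of $T_1x-x$ along $v_{n+1}$ and $E$ are
$$\big(t\sin\varphi-\langle u,v_{n+1}\rangle,\ \ a-t(1-\cos\varphi)\big).$$
In the inner product of this vector with $(\sin(\varphi/2),\cos(\varphi/2))$, the terms in $t$ cancel. Therefore
$$\|x-T_1x\|\ge a\cos(\varphi/2)-6\zeta>\frac R{\sqrt n+1}.\qquad\square$$

**Corollary 1** *Let $\dim H=\infty$, $0<\varepsilon\le\delta$ and $\delta/R\to0$. For the pairs in Theorem 3, consider finding $x$ with $\|x-T_1x\|\le\varepsilon$ and $\|x-T_2x\|\le\delta$. The optimal worst-case number of composite calls is asymptotic to $R^2/\varepsilon^2$. With unrestricted access, the optimal numbers of evaluations of $T_1$ and $T_2$ are asymptotic to*
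$$\frac{R^2}{\varepsilon(\varepsilon+2\delta)}\qquad\text{and}\qquad\frac{R^2}{2\delta(\varepsilon+2\delta)},$$
*and one algorithm attains both. Composite access thus multiplies the optimal total number of evaluations by $(4+o(1))\,\delta/\varepsilon$.*

*Proof* The first assertion follows from Theorem 3. For the second, apply Theorem 1 to $S_1=T_1$ and $S_2=2T_2-I$ with tolerances $\varepsilon$ and $2\delta$. □

## Application to some nonlinear problems

We now return to the inclusion and minimization constraints of [2]. In this section $\dim H=\infty$, $\lambda>0$ is fixed, and $g$ is proper, lower semicontinuous and convex. Evaluations of $J^g_\lambda$ are free, and a common solution is assumed to lie within distance $R$ of $x_0$.

**Problem 1** *Given an $\alpha$-inverse strongly monotone $A:H\to H$, find a point of $A^{-1}(0)\cap\operatorname{argmin}g$.*

**Theorem 4** *In Problem 1, as $\max\{\alpha\varepsilon,\delta\}/R\to0$, the optimal worst-case number of evaluations of $A$ needed to achieve $\|Ax\|\le\varepsilon$ and $\|x-J^g_\lambda x\|\le\delta$ is asymptotic to*
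$$\frac{R^2}{4\alpha\varepsilon(\alpha\varepsilon+\delta)}.$$

*Proof* Apply Theorem 1 to $S_1=I-2\alpha A$ and $S_2=2J^g_\lambda-I$, with tolerances $(2\alpha\varepsilon,2\delta)$ and prices $(1,0)$. In the lower bound, $S_2$ is the reflection in a hyperplane, so $g$ can be the indicator function of that hyperplane. □

**Problem 2** *Given a nonexpansive $T_1$, a firmly nonexpansive $T_2$ and a maximal monotone $B$ on $H$, find a point of $Fix(T_1)\cap Fix(T_2)\cap B^{-1}(0)\cap\operatorname{argmin}g$.*

**Theorem 5** *In Problem 2, allow a total of $N$ evaluations of $T_1$, $T_2$ and $J^B_\lambda$. As $N\to\infty$, the optimal worst-case value of*
$$\|x-T_1x\|^2+\|x-T_2x\|^2+\|x-J^B_\lambda x\|^2+\|x-J^g_\lambda x\|^2$$
*is asymptotic to $\dfrac{\sqrt{15}-1}2\cdot\dfrac{R^2}N$.*

*Proof* Apply Theorem 2 to $T_1$, $2T_2-I$, $2J^B_\lambda-I$ and $2J^g_\lambda-I$, with weights $(1,\frac14,\frac14,\frac14)$ and prices $(1,1,1,0)$. In terms of $s=\sqrt{1+y^2}-y\in(0,1]$, the function in (11) is
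$$\tfrac54s^2+\tfrac34s^{-2}-\tfrac12.$$
Its minimum is $(\sqrt{15}-1)/2$, attained at $s^4=3/5$, where $y>0$. The first three mappings can be arbitrary nonexpansive mappings. In the hard instance, the fourth is the reflection in a hyperplane, which again comes from an indicator function. □

**Remark 1** The upper bounds in Corollary 1 also hold for self-mappings of a closed convex set $K$ containing $x_0$. The iterates in Theorem 3(i) stay in $K$. For unrestricted access, run Algorithm 1 with $T_1P_K$ and $(2T_2-I)P_K$, and return $x'=P_Kx$. The tolerances are preserved because $\langle x-x',x'-T_ix'\rangle\ge0$.

**Remark 2** Theorem 3(ii) applies to the iterate $x_N$ of (2) with $K=H$, $g=0$ and $A=B=0$, for any prescribed $f$, $M$ and parameter sequences. The lower bounds for $T_1,T_2$ also hold for the larger quasi-nonexpansive class of [2, Theorem 2], but our upper bounds require $T_1$ to be nonexpansive. All the results concern residuals at a prescribed budget, and the hard instances depend on that budget. We have not determined the sharp constants for separate tolerances when $m\ge3$.
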